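# The Memory Needed for Recursive Min-Max Estimation with Bounded Data Uncertainties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The min-max estimate under a data uncertainty of size η minimizes ‖Ax − b‖ + η‖x‖. The recursion of Sayed, Garulli and Chandrasekaran follows this estimate by propagating an n × n matrix. This paper determines how far that memory can be reduced. Suppose that the data are fixed in advance, that ‖A‖_F² ≤ ρη², and that each estimate must have cost within a factor 1 + ε of the optimum, except with probability p ≤ 1/3. For large n, small ε and ρ ≥ 8, the optimal memory is

$$\min\Big\{nk,\ \frac{n\rho}{\varepsilon}+\frac{\sqrt{k\rho}}{\varepsilon}\ln\frac1p\Big\},\qquad k=\min\{n,\rho/\varepsilon^2\},$$

up to constants and the word length. When n ≥ ρ/ε², deterministic recursions therefore need memory nρ/ε², while randomized ones need only nρ/ε, even with p as small as e^{−εn}. The entire gap is the cost of finding one scalar, the root of the secular equation.

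## I. INTRODUCTION

A recursive estimator replaces the past data by a state of fixed size. In least-squares estimation this state is essentially the Gram matrix, which becomes expensive when the number n of parameters is large. If the data matrix is itself uncertain, it is natural to ask whether all of this information has to be kept.

Min-max estimation with bounded uncertainties was solved by Chandrasekaran, Golub, Gu and Sayed [2], and in a closely related form by El Ghaoui and Lebret [3]. The solution is a ridge estimate whose regularization parameter solves a secular equation. In [1], Sayed, Garulli and Chandrasekaran gave a fixed-point iteration for this equation and derived exact and approximate time-updates. Their state consists of order n² numbers.

Smaller states are known when the regularization parameter is prescribed. Shi and Phillips [6] used the Frequent Directions sketch [4, 5] to obtain a deterministic recursion for ridge regression. For the parameter η², their method gives relative cost error ε with O(nρ/√ε) numbers. For the min-max cost, whose norms are not squared, a direct use of the same sketch needs O(nρ/ε²) numbers (see Section III). Low-rank sketches for costs with unsquared norms were also studied in [7].

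Lower bounds are known for streaming least-squares [8], covariance sketches [5], sketches of quadratic forms [9], and sketches for ridge regression [10]. They do not settle our question, since a min-max recursion only has to output a near-minimizer of a different cost. We know of no earlier tight bound for it.

In this paper we prove lower bounds for arbitrary recursions and match them up to the word length. The exponent 2 of 1/ε is optimal for deterministic recursions. Randomization lowers it to 1, and no further. We also find the whole transition between these cases as the failure probability decreases. Both directions rest on one fact: locating a good root of the secular equation amounts to knowing the *square root* of a normalized residual norm to within about √ε.

## II. PROBLEM FORMULATION

At time t we observe a regressor $a_t\in\mathbb R^n$, an output $y_t\in\mathbb R$ and a bound $\eta_t>0$. Let $A_t$ have rows $a_1^T,\dots,a_t^T$, and let $b_t=(y_1,\dots,y_t)^T$. We write ‖·‖ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. By [2], the worst-case residual of an estimate x is

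$$L_t(x)=\max_{\|\delta A\|\le\eta_t}\|(A_t+\delta A)x-b_t\|=\|A_tx-b_t\|+\eta_t\|x\|. \tag{1}$$

Let $L_t^*$ be its minimum. We call x *ε-optimal* if $L_t(x)\le(1+\varepsilon)L_t^*$. The index t is dropped when the time is fixed.

A *recursion* computes its new state and an estimate $x_t$ from its previous state, the time, the new observation and random bits. These maps may be arbitrary measurable functions. We count only the state carried from one time to the next, and make no claim about running time.

A recursion is *(ρ, ε, p)-accurate* if, for every data sequence fixed in advance and every t such that

$$\|A_t\|_F^2\le\rho\,\eta_t^2, \tag{2}$$

the estimate $x_t$ is ε-optimal with probability at least 1 − p. Deterministic recursions fall under p = 0. Define

$$\ell=\ln\frac1p,\qquad k=\min\Big\{n,\frac{\rho}{\varepsilon^2}\Big\},\qquad M=\min\Big\{nk,\ \frac{n\rho}{\varepsilon}+\frac{\ell\sqrt{k\rho}}{\varepsilon}\Big\}, \tag{3}$$

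with ℓ = ∞ when p = 0. A *word* is a real number or an integer of O(log n) bits. The letters c and C denote positive absolute constants that may change from line to line.

**Theorem 1.** *There are absolute constants n₀ and ε₀ > 0 such that the following hold for n ≥ n₀, ρ ≥ 8, 0 < ε ≤ ε₀ and 0 ≤ p ≤ 1/3.*

1. *Every (ρ, ε, p)-accurate recursion with a state of S bits has S ≥ cM. This holds even if it can read, at no charge and at all times, a random string independent of the data.*
2. *Some (ρ, ε, p)-accurate recursion stores at most CM words, including its random seeds. It is deterministic when p = 0. If t ≤ N and the entries of $a_t$ and $y_t$ are integers of magnitude at most R, then O(log(nNRρ/ε)) bits per word suffice.*

These parameter ranges are assumed from now on. Three special cases illustrate the result.

- If ε ≤ ρ/n, then M = n² for every p. The state size of [1] is then optimal up to the word length.
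- If ρ is constant and $\varepsilon=n^{-1/2}$, then M has order n² for p = 0 and order $n^{3/2}$ for p = 1/3.
- If n ≥ ρ/ε², then M = (ρ/ε²)·min{n, εn + ℓ}. Failure probabilities down to $e^{-\varepsilon n}$ cost only a constant factor, and the advantage of randomization disappears at $e^{-n}$.

Sections III–V prove the upper bound, Sections VI and VII prove the lower bound, and Section VIII treats the word length.

## III. A DETERMINISTIC RECURSION

We first rotate all the outputs into one row, and then apply Frequent Directions [4, 5] to the other rows. Fix an integer κ ≤ n. The state consists of z ≥ 0, $g\in\mathbb R^n$ and a κ × n matrix B whose last row is zero. All three start at zero. An observation (a, y) is processed in two steps.

*Rotation.* Put $z'=(z^2+y^2)^{1/2}$ and

$$g'=\frac{zg+ya}{z'},\qquad \tilde a=\frac{za-yg}{z'}.$$

If z′ = 0, put g′ = g and ã = a instead. Replace (z, g) by (z′, g′).

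*Shrinking.* Insert $\tilde a^T$ as the last row of B. Let $\sigma_1\ge\dots\ge\sigma_\kappa$ be the singular values of the result, with orthonormal right singular vectors $v_i$. Replace the rows of B by $(\sigma_i^2-\sigma_\kappa^2)^{1/2}v_i^T$, and *discard* the κ rows $\sigma_\kappa v_i^T$.

Let W be the matrix of all rows discarded so far. It is not stored. Both steps are orthogonal transformations of the rows of [A b], padded with zero rows. Hence

$$\|Ax-b\|^2=\|A_0x-b_0\|^2+\|Wx\|^2,\qquad A_0=\begin{bmatrix}g^T\\B\end{bmatrix},\quad b_0=\begin{bmatrix}z\\0\end{bmatrix}. \tag{4}$$

Each shrinking step adds to $W^TW$ a matrix of norm $\sigma_\kappa^2$ and trace $\kappa\sigma_\kappa^2$. Therefore

$$\|A_0\|_F^2+\|W\|_F^2=\|A\|_F^2,\qquad \|W\|^2\le\|A\|_F^2/\kappa. \tag{5}$$

If ρ/ε² < n, take κ = ⌈ρ/ε²⌉. Under (2) we have ‖W‖ ≤ εη. The stored cost $L_0(x)=\|A_0x-b_0\|+\eta\|x\|$ then satisfies $L_0\le L\le(1+\varepsilon)L_0$, so its minimizer is ε-optimal. If ρ/ε² ≥ n, store $A^TA$, $A^Tb$ and $b^Tb$. In both cases O(nk) words suffice, with no randomness.

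**Remark.** For the ridge cost $Q(x)=\|Ax-b\|^2+\|x\|^2$, it is enough to have ‖W‖² ≤ √ε. Indeed, the minimizer $x_0$ of the stored ridge cost satisfies

$$Q(x_0)-\min Q=\|(A^TA+I)^{-1/2}W^TWx_0\|^2\le\varepsilon\|x_0\|^2\le\varepsilon\min Q.$$

This is the O(nρ/√ε) bound quoted in the introduction, and it is essentially the result of [6].

## IV. A PERTURBED SECULAR EQUATION

In this section and the next, assume ρ/ε < n and take the smaller value κ = ⌈ρ/ε⌉. Fix a time at which (2) holds. The state does not depend on η, and dividing A by η simply divides g, B and W by η. After rescaling x, we may therefore assume

$$\eta=1,\qquad \|A_0\|_F^2+\|W\|_F^2\le\rho,\qquad \|W\|^2\le\varepsilon. \tag{6}$$

If z = 0, then x = 0 is optimal. The same holds if ‖g‖ ≤ 1, since then $L(x)\ge z-g^Tx+\|x\|\ge z=L(0)$. So assume z > 0 and ‖g‖ > 1. Put $H=A_0^TA_0$ and define, for β > 0,

$$x(\beta)=(H+\beta I)^{-1}zg,\qquad u=\frac{x}{\|x\|},\qquad s=\frac{\|A_0x-b_0\|}{\|x\|},\qquad w=\|Wu\|. \tag{7}$$

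All of these can be computed from the state except w, which lies in [0, √ε]. Given an estimate v of w, consider the equation

$$\beta=v^2+\sqrt{s^2+v^2}. \tag{8}$$

For W = 0 and v = 0, this is the secular equation of [1, 2]. In general it is the secular equation obtained when $W^TW$ is replaced by v²I. A scalar correction of Frequent Directions also appears in [11], but here the scalar depends on the direction of the solution. The next theorem shows that an error in v has only a second-order effect on the cost.

**Theorem 2.** *Assume (6). If β > 0 and 0 ≤ v ≤ √ε satisfy (8), then*

$$\Big(1-4\varepsilon-16(\sqrt v-\sqrt w)^2\Big)L(x(\beta))\le\sqrt{1+\varepsilon}\,L^*. \tag{9}$$

*Proof:* By (4), we may take A to be $A_0$ stacked on W, and b to be $b_0$ padded with zeros. For any vectors ξ and x′,

$$b^T\xi=(b-Ax')^T\xi+x'^TA^T\xi\le\max\{\|\xi\|,\|A^T\xi\|\}\,L(x'). \tag{10}$$

We construct a suitable ξ. Write x = x(β) and $r=b_0-A_0x$. Then $A_0^Tr=\beta x$, so s > 0 and $b_0^Tr=(s^2+\beta)\|x\|^2$. Since β ≥ s, there is a unique ν ≥ 0 such that

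$$Y+\nu w=\beta,\qquad Y=\sqrt{s^2+\nu^2}. \tag{11}$$

Let e = Wu/w, or e = 0 if w = 0, and put ξ = (r/‖x‖, −νe). Then ‖ξ‖ ≤ Y.

The vector $A^T\xi=\beta u-\nu W^Te$ has component β − νw = Y along u. Its orthogonal component has norm at most ν√ε ≤ Y√ε. Thus $\|A^T\xi\|\le\sqrt{1+\varepsilon}\,Y$.

Put $D=\sqrt{s^2+w^2}$, so that L(x) = (1 + D)‖x‖. By (10) and (11),

$$\sqrt{1+\varepsilon}\,L^*\ge\frac{s^2+\beta}{Y}\|x\|=L(x)-\Gamma\|x\|,\qquad \Gamma=D-\frac{s^2+\nu w}{Y}. \tag{12}$$

Let ψ ∈ [0, π/2] be the angle between (s, w) and (s, ν). Then

$$0\le\Gamma=D(1-\cos\psi)\le D\sin^2\psi=\frac{s^2(w-\nu)^2}{DY^2}\le\frac{(w-\nu)^2}{\max\{D,Y\}}.$$

Suppose v < w. Comparing (8) with (11) gives ν ≤ v, and hence νw ≥ v². So 0 ≤ w − ν ≤ 2(w − v), and

$$\Gamma\le 4(w-v)^2/w\le16(\sqrt w-\sqrt v)^2.$$

Suppose v ≥ w. Now ν ≥ v and $Y-\sqrt{s^2+v^2}=v^2-\nu w\le v^2$. Hence (ν − v)² ≤ ν² − v² ≤ 2Yv². Since Y ≥ v,

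$$\Gamma\le\frac{2(\nu-v)^2+2(v-w)^2}{Y}\le4\varepsilon+8(\sqrt v-\sqrt w)^2.$$

In both cases, (9) follows from (12) and ‖x‖ ≤ L(x). ■

## V. A RANDOMIZED RECURSION

It remains to estimate √w for a direction u that is unknown while the rows are being discarded. We do so with a random sketch of W. Sketching the part removed by Frequent Directions was used in [12] to save time. Our sketch combines random signs [13] and hashing [14] at several scales.

**Lemma 1.** *There is a random linear sketch of W, updated row by row and stored in $O(\sqrt{k\rho}/\varepsilon)$ words, with the following property. If $\|W\|_F^2\le\rho$ and u is a fixed unit vector, the sketch yields a number within √ε of $\|Wu\|^{1/2}$ with probability at least 3/4.*

*Proof:* Write w = ‖Wu‖. Let J be the least integer with $4^J\ge k$. For 0 ≤ j ≤ J, put

$$\theta_j=2^{-j}\sqrt\rho,\qquad m_j=\lceil2000\,\theta_j/\varepsilon\rceil.$$

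Since $2^J<2\sqrt k\le2\sqrt\rho/\varepsilon$, we have $\theta_j>\varepsilon/2$ and $m_j\ge1000$.

*The sketch.* A hash map F of level j is defined by $(Ff)_i=\sum_{l:\pi(l)=i}\chi_lf_l$. Here the π(l) are pairwise independent and uniform on $4^j$ buckets. The $\chi_l$ are four-wise independent signs, independent of π. Such a map is described by O(1) words. We have

$$(Ff)^T(Fu)-f^Tu=\sum_{l\ne l'}\chi_l\chi_{l'}\,\mathbf 1[\pi(l)=\pi(l')]\,f_lu_{l'}.$$

This error has mean zero. Its second moment is $4^{-j}\sum_{l\ne l'}(f_l^2u_{l'}^2+f_lu_lf_{l'}u_{l'})\le2\cdot4^{-j}\|f\|^2$.

A *cell* of level j stores Ff and F′f. Here F and F′ are independent hash maps of that level, and $f=W^T\zeta$ for a vector ζ of independent signs. Each sign is drawn when its row is discarded, used once, and forgotten. If $4^J\ge n$, level J is *unhashed*: it uses F = F′ = I. Otherwise k = ρ/ε² and $\theta_J\le\varepsilon$.

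The sketch consists of $m_j$ independent cells of each level j, and a second independent copy of level J. Its size is $O(\sum_jm_j4^j)=O(\sqrt{k\rho}/\varepsilon)$.

*One level.* A cell gives the value $X=(Ff)^T(Fu)\cdot(F'f)^T(F'u)$. Conditioning on ζ shows that $\mathbb EX=w^2$. With $Q=W(uu^T+2\cdot4^{-j}I)W^T$, it also shows that

$$\mathbb EX^2\le\mathbb E(\zeta^TQ\zeta)^2\le(\operatorname{tr}Q)^2+2\|Q\|_F^2\le3(w^2+2\theta_j^2)^2.$$

Let $Z_j$ be the average of X over the cells of level j. By Chebyshev's inequality, with probability at least 7/8,

$$|Z_j-w^2|\le\sqrt{24/m_j}\,(w^2+2\theta_j^2). \tag{13}$$

At an unhashed level the term $2\theta_j^2$ is absent. Note that $\sqrt{24/m_j}\le\min\{\frac16,\frac19\sqrt{\varepsilon/\theta_j}\}$.

*Choice of level.* Let Z′ be the average from the second copy of level J. Put $\tilde w=\max\{Z',\theta_J^2\}^{1/2}$, and let j be the least index with $\theta_j\le\tilde w$. The estimate is $\max\{Z_j,0\}^{1/4}$. Since j depends only on Z′, the bound (13) holds for both Z′ and $Z_j$ with probability at least 3/4. Assume that it does.

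Let $\bar w=\max\{w,\theta_J\}\le\theta_0$. Then $|\tilde w^2-\bar w^2|\le\bar w^2/2$ and $\theta_j\le\tilde w\le2\theta_j$. Hence $\theta_j\ge\bar w/3$ and $2\theta_j^2\le3\bar w^2$. In particular, $w<\theta_J$ forces j = J.

If $w\ge\theta_J$, or if $w<\theta_J$ and level J is unhashed, (13) gives $|Z_j-w^2|\le\sqrt\varepsilon\,w^{3/2}$. The claim is then immediate for w = 0, and otherwise follows from $|a-a'|\le|a^4-a'^4|/a'^3$ for a ≥ 0 and a′ > 0.

In the remaining case $w<\theta_J\le\varepsilon$, and (13) gives $|Z_j-w^2|\le\varepsilon^2$. The claim follows from $|a-a'|^4\le|a^4-a'^4|$ for a, a′ ≥ 0. ■

We need this estimate along the whole curve u(β). Since $0\preceq H\preceq\rho I$,

$$\Big\|\frac{du}{d\beta}\Big\|=\|(I-uu^T)(H+\beta I)^{-1}u\|\le\frac1\beta-\frac1{\beta+\rho}.$$

Thus u is 1-Lipschitz in the variable φ = ln(1 + ρ/β), and it extends to φ = 0 with value g/‖g‖. For β ≥ ε, the range of φ has length at most $\sqrt{\rho/\varepsilon}$. Cover this range by a grid of spacing at most √ε that includes both endpoints. At most √ρ/ε + 2 ≤ n + 2 points are needed. By (6), w varies by at most ε on each grid interval, so √w varies by at most √ε.

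**Sketched Min-Max Algorithm.** *Propagate (z, g, B) with κ = ⌈ρ/ε⌉. Feed the discarded rows to T independent copies of the sketch of Lemma 1, where T is the least odd integer not below 8(ℓ + ln(n + 2)). To produce an estimate, normalize to η = 1 and proceed as follows.*

1. *If z = 0 or ‖g‖ ≤ 1, output 0.*
2. *At each grid point, take the median of the T estimates of √w.*
3. *Interpolate these medians linearly in φ, and clip the result to $[\varepsilon^{1/2},\varepsilon^{1/4}]$. Call its square v(β).*
4. *Find a root β ≥ ε of (8) with v = v(β), and output x(β).*

**Theorem 3.** *Let p > 0, ρ/ε < n and ε ≤ 1/300. The algorithm is (ρ, 100ε, p)-accurate and stores $O(n\rho/\varepsilon+\ell\sqrt{k\rho}/\varepsilon)$ words.*

*Proof:* Both sides of (8) are continuous in β. At β = ε the right side is larger, since v ≥ ε. For large β the left side is larger, since v is bounded and s(β)/β → 1/‖g‖ < 1. So a root exists.

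The grid directions do not depend on the random bits. By Hoeffding's inequality, each median errs by more than √ε with probability at most $e^{-T/8}\le p/(n+2)$. Suppose that none does. The interpolant is then within 2√ε of √w for every β ≥ ε. Clipping preserves this bound, because $0\le\sqrt w\le\varepsilon^{1/4}$. Theorem 2 now gives

$$L(x(\beta))\le\frac{\sqrt{1+\varepsilon}}{1-68\varepsilon}L^*\le(1+100\varepsilon)L^*.$$

The memory is $O(n\kappa+(\ell+\ln n)\sqrt{k\rho}/\varepsilon)$. The term containing ln n is at most nρ/ε, since ln n ≤ √n and k ≤ n. ■

Replacing ε by ε/100 increases M by at most a constant factor. Also, M = nk whenever ρ/ε ≥ n or p = 0. The smaller of the recursions of Sections III and V therefore attains the word count in part 2 of Theorem 1.

**Remark.** The proof also works when v(β) is the true w(β), clipped to [ε, √ε]. Hence a deterministic state of O(nρ/ε) words suffices if one real number, a suitable β, is supplied at output time. The additional memory that deterministic recursions need is spent entirely on finding this number.

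## VI. A LOWER BOUND FOR ALL RECURSIONS

In both lower bounds, $\eta_t=1$ for all t. The recursion receives r rows with zero outputs, and then one more row that acts as a query. Its answer depends only on the state at time r, the query and the random string. This is the usual pattern of one-way communication arguments; see [8]. In the first example, every ε-optimal answer reveals a constant fraction of the information in a chosen past row.

**Theorem 4.** *Every (ρ, ε, 1/3)-accurate recursion with a state of S bits has S ≥ c·n·min{n, ρ/ε}.*

*Proof:* Put

$$n'=\lfloor n/2\rfloor,\qquad \mu=\sqrt{32\varepsilon},\qquad r=\Big\lfloor\min\Big\{\frac{n'}4,\frac{\rho}{256\varepsilon}\Big\}\Big\rfloor.$$

By the choice of n₀ and ε₀, we have r ≥ 1 and μ ≤ 1/4. Split x = (x′, x″) with $x''\in\mathbb R^{n'}$. Let $q_1,\dots,q_r$ be independent and uniform on $\{\pm1/\sqrt{n'}\}^{n'}$. The first r observations are

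$$a_j=\sqrt2\,\mu\,(e_j,q_j),\qquad y_j=0,$$

where $e_j$ is the jth coordinate vector. Query i ≤ r is the observation

$$a_{r+1}=\sqrt2(1+\mu)(e_i,0),\qquad y_{r+1}=\sqrt2(1+\mu).$$

Condition (2) holds, since $\|A\|_F^2=4\mu^2r+2(1+\mu)^2<\rho/2+4\le\rho$.

Write $\lambda=x'_i$. Keep only rows i and r + 1 of the residual, and use $\sqrt{2(P^2+d^2)}\ge P+d$. This gives

$$L(x)\ge(1+\mu)(1-\lambda)+\mu(\lambda+q_i^Tx'')+\|x\|=1+\mu+\mu q_i^Tx''+(\|x\|-\lambda). \tag{14}$$

To bound $L^*$ from above, let $f=\sum_{j\ne i}(q_j^Tq_i)e_j$. Since $\mathbb E\|f\|^2\le1/4$, we have ‖f‖ ≤ 1 with probability at least 3/4. In that event, consider

$$x=\lambda\Big(e_i+\frac\mu2f,\ -\frac\mu2q_i\Big),\qquad \lambda=\frac{1+\mu}{1+2\mu-\mu^2/2}\ge\frac12.$$

Rows i and r + 1 of the residual have equal magnitude, with $(1+\mu)(1-\lambda)=\mu(\lambda+q_i^Tx'')\ge0$. All other rows vanish. So (14) is an equality at this point. Since ‖x‖ ≤ λ(1 + μ²/4),

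$$L^*\le1+\mu-\lambda\mu^2/4\le1+\mu-\mu^2/8.$$

In the same event, every ε-optimal x has $L(x)\le L^*+2\varepsilon\le1+\mu-\mu^2/16$. In particular ‖x‖ ≤ 2, and so $\|x\|-x'_i\ge\|x''\|^2/4$. By (14),

$$-\mu q_i^Tx''\ge\frac{\|x''\|^2}4+\frac{\mu^2}{16}\ge\frac{\mu\|x''\|}4.$$

Call query i *successful* if its answer has x″ ≠ 0 and $-q_i^Tx''\ge\|x''\|/4$. Each query is successful with probability at least (3/4)(2/3) = 1/2. Fix the random string so that the expected number of successful queries is at least r/2. Then, with probability at least 1/3 over the $q_j$, at least r/4 queries are successful.

Now fix any one of the $2^S$ states. It determines r answers. By Hoeffding's inequality, the ith of these fixed vectors meets the success condition for a random $q_i$ with probability at most $e^{-n'/32}$, independently over i. A union bound over states and sets of queries gives

$$1/3\le2^S\,2^r\,e^{-rn'/128}.$$

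Thus S ≥ crn when n ≥ n₀. ■

## VII. THE COST OF A SMALL FAILURE PROBABILITY

Theorem 2 showed that an estimate of ‖Wu‖ suffices to solve the problem. The next example is a converse: every ε-optimal answer contains such an estimate.

**Lemma 2.** *Let ‖W‖ ≤ ω, where ε ≤ ω ≤ √ε, and let u be a unit vector. Let the data consist of the rows of W with zero outputs, followed by (a, y) = (√2 u, √2), and let η = 1. Then every ε-optimal x satisfies*

$$\big|\sqrt2(1-u^Tx)-\|Wu\|\big|\le41\sqrt{\varepsilon\omega}.$$

*Proof:* Write $x=\lambda u+x_\perp$ with $x_\perp\perp u$, and put

$$w=\|Wu\|,\quad P=\sqrt2(1-\lambda),\quad d=\|Wx\|,\quad D=\sqrt{P^2+d^2},\quad E=D-\frac{P+d}{\sqrt2}\ge0.$$

Then

$$L(x)=1+d/\sqrt2+E+(\|x\|-\lambda).$$

Taking $x_\perp=0$ and λ ∈ (0, 1] with P = d shows that $L^*\le1+w/\sqrt2$. An ε-optimal x therefore has ‖x‖ ≤ 2 and

$$d/\sqrt2+E+\|x_\perp\|^2/4\le w/\sqrt2+2\varepsilon\le3\omega. \tag{15}$$

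Since $d/\sqrt2+E=D-P/\sqrt2\ge(1-1/\sqrt2)D$, we get D ≤ 11ω. Consequently

$$|d-w|\le\omega\|x-u\|\le8\omega^2+\omega\|x_\perp\|. \tag{16}$$

Substitute (16) into (15), and use ω² ≤ ε and $\omega\|x_\perp\|\le2\omega^2+\|x_\perp\|^2/8$. The result is $E+\|x_\perp\|^2/8\le12\varepsilon$.

Hence $\|x_\perp\|\le10\sqrt\varepsilon$, and (16) gives $|d-w|\le18\sqrt{\varepsilon\omega}$. Finally,

$$(P-d)^2=2E\Big(D+\frac{P+d}{\sqrt2}\Big)\le4DE\le528\,\varepsilon\omega,$$

so $|P-d|\le23\sqrt{\varepsilon\omega}$. ■

We next bound the memory needed to estimate such norms. Andoni et al. [9] treat relative error, either with constant failure probability or for all vectors at once. We need additive error, and all failure probabilities between these extremes.

**Lemma 3.** *There are positive absolute constants r₀, ℓ₀ and γ₀ with the following property. Let r₀ ≤ r ≤ n/2, ℓ₀ ≤ ℓ ≤ ∞ and 0 < γ ≤ γ₀. Suppose that every r × n matrix V with ‖V‖ ≤ 1 is mapped, using a shared random string, to a summary of S bits. Suppose that for each unit vector u, the summary determines ‖Vu‖ to within γ, except with probability $p=e^{-\ell}$. Then*

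$$S\ge c\,r\min\{n,\ell/\gamma^2\}.$$

*Proof:* We construct many matrices such that a random query separates any two of them with probability greater than 4p. Put

$$m=\Big\lfloor\min\Big\{\frac n2,\frac{\gamma_0^2\ell}{2\gamma^2}\Big\}\Big\rfloor,\qquad h=\min\{r,m\},\qquad q=\lfloor r/h\rfloor,\qquad \Lambda^2=\min\{m,\ell/2\}.$$

Then r/2 ≤ qh ≤ r and q(h + m) ≤ n. Also,

$$\Lambda/\sqrt m\ge\gamma/\gamma_0. \tag{17}$$

By taking r₀ and ℓ₀ large, we can make h and Λ exceed any given constant.

*The matrices.* A random h × m sign matrix G has ‖G‖ ≤ C√m with probability at least 1/2, because h ≤ m [15, Thm. 4.4.5]. So there is an absolute constant C₁ such that, for at least half of all G, the block

$$C_1^{-1}\begin{bmatrix}I_h&G/\sqrt m\end{bmatrix}$$

has norm at most 1. Consider block-diagonal matrices made of q such blocks, padded with zeros to size r × n. There are at least $2^{qhm-q}$ of them.

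A Hamming ball of radius qhm/4 contains at most $2^{qhm}e^{-qhm/8}$ sign patterns. A greedy choice thus gives a family 𝒱 with

$$|\mathcal V|\ge2^{-q}e^{qhm/8}, \tag{18}$$

any two members of which differ in at least qhm/4 signs. For any two members, at least q/8 of the blocks then differ in at least hm/8 signs each.

*Separating two blocks.* Let U and U′ be such a pair of blocks, and put $\Delta=U^TU-U'^TU'$. Then ‖Δ‖ ≤ 1 and rank Δ ≤ 2h. The off-diagonal blocks of Δ show that $\|\Delta\|_F^2\ge4c_0h$, where $c_0=1/(4C_1^4)$. We set γ₀ = c₀/51.

After exchanging U and U′ if necessary, tr Δ ≥ 0. Let Π be the projector onto the positive eigenspace of Δ. It has rank at most h, and

$$\operatorname{tr}(\Delta\Pi)\ge\|\Delta\|_F^2/2\ge2c_0h.$$

Choose ϑ > 0 with hϑ²/(1 + ϑ) = Λ². Considering ϑ ≤ 1 and ϑ ≥ 1 separately gives

$$h\vartheta\le2m,\qquad \frac{(1+\vartheta)^2}{h\vartheta^2}\le\max\Big\{\frac2{\Lambda^2},\frac4h\Big\}. \tag{19}$$

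Let $\xi\in\mathbb R^{h+m}$ have the Gaussian law $\mathbb Q=N(0,I+\vartheta\Pi)$. Each of the following three events has probability at least 5/6.

- $\xi^T\Delta\xi\ge c_0h\vartheta$. The mean is at least 2c₀hϑ and the variance is at most 4h(1 + ϑ)². Apply Chebyshev's inequality and (19), with h and Λ large.
- $\|U\xi\|+\|U'\xi\|\le5\sqrt{h(1+\vartheta)}$. Apply Markov's inequality to ‖Uξ‖² + ‖U′ξ‖², whose mean is at most 2h(1 + ϑ).
- ‖ξ‖ ≤ 5√m. Apply Markov's inequality to ‖ξ‖², whose mean is at most 4m.

When all three occur, (17) gives

$$\frac{\|U\xi\|-\|U'\xi\|}{\|\xi\|}\ge\frac{c_0\Lambda}{25\sqrt m}>2\gamma.$$

Let 𝓔 be the event that the left side exceeds 2γ. We have shown that $\mathbb Q(\mathcal E)\ge1/2$.

Now let $\mathbb P=N(0,I)$. The relative entropy satisfies

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac h2\big(\vartheta-\ln(1+\vartheta)\big)\le\frac{\Lambda^2}2.$$

The data-processing inequality gives $\mathbb Q(\mathcal E)\ln(1/\mathbb P(\mathcal E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln2$. Hence $\mathbb P(\mathcal E)\ge e^{-\Lambda^2}/4$.

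*Counting.* Draw u by choosing a block uniformly, and then a uniform unit vector in the coordinates of that block. This law does not depend on the matrices. For distinct V, V′ ∈ 𝒱,

$$\Pr\big[\,\big|\|Vu\|-\|V'u\|\big|>2\gamma\,\big]\ge e^{-\Lambda^2}/32>4p. \tag{20}$$

The last inequality is clear for p = 0. Otherwise it follows from Λ² ≤ ℓ/2 and ℓ ≥ ℓ₀.

Fix the random string so that the failure probability, averaged over u and over uniform V ∈ 𝒱, is at most p. At least half of the members of 𝒱 then have failure probability at most 2p over u. By (20), no two of these can have the same summary. So $2^S\ge|\mathcal V|/2$, and (18) gives S ≥ crm. ■

**Theorem 5.** *If n > ρ/ε and ℓ ≥ ℓ₀, every (ρ, ε, p)-accurate recursion with a state of S bits has*

$$S\ge c\min\{nk,\ \ell\sqrt{k\rho}/\varepsilon\}.$$

*Proof:* Here ρ/ε ≤ k ≤ ρ/ε². Put

$$C_2=(41/\gamma_0)^2,\qquad \omega=\min\{\sqrt\varepsilon,\ C_2\sqrt{\rho/k}\},\qquad r=\lfloor k/(2C_2^2)\rfloor.$$

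For ε₀ small enough, we have ω ≥ C₂ε, $\omega\ge\sqrt{\rho/k}$ and r₀ ≤ r ≤ n/2.

Given an r × n matrix V with ‖V‖ ≤ 1, feed the rows of W = ωV to the recursion with zero outputs. Use its state as the summary of V. To estimate ‖Vu‖, append the observation (√2 u, √2). Condition (2) holds, since rω² + 2 ≤ ρ/2 + 2 < ρ.

By Lemma 2, the answer determines ‖Vu‖ to within $\gamma=41\sqrt{\varepsilon/\omega}\le\gamma_0$, except with probability p. Moreover $1/\gamma^2\ge c\sqrt{\rho/k}/\varepsilon$ and r ≥ ck. Lemma 3 gives the claim. ■

Part 1 of Theorem 1 now follows.

- If n ≤ ρ/ε, then M = n², and Theorem 4 suffices.
- If n > ρ/ε and ℓ < ℓ₀, then M ≤ (1 + ℓ₀)nρ/ε, and Theorem 4 again suffices.
- Otherwise $M\le n\rho/\varepsilon+\min\{nk,\ell\sqrt{k\rho}/\varepsilon\}$, and Theorems 4 and 5 bound the two terms.

## VIII. FINITE PRECISION

It remains to justify the word length in Theorem 1. Under (2), $\|b\|\le\|Ax-b\|+\|A\|\|x\|\le\sqrt\rho\,L(x)$. A perturbation of [A b] of norm at most ι therefore changes L(x) by at most

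$$\iota(\|x\|+1)\le\iota\Big(\frac1\eta+\frac{\sqrt\rho}{\|b\|}\Big)L(x). \tag{21}$$

Let the data be integers of magnitude at most R, and let t ≤ N. Two bits record whether A = 0 or b = 0, in which case the output is 0. Otherwise ‖b‖ ≥ 1, and η ≥ 1/√ρ by (2). For ι = ε/(2√ρ), the right side of (21) is thus at most εL(x).

Run the recursion with 4κ rows in place of κ. If 4κ > n, store the integer Gram matrix of [A b] instead. After each step, round z, g, B and the newly discarded rows toward zero, to multiples of a power of two between ι/(6nN) and ι/(3nN). The sketch counters are signed sums of these rounded entries, so they are exact. Every stored number has O(log(nNRρ/ε)) bits.

All other operations on the rows are orthogonal. Hence (4) holds for a perturbation of the zero-padded data of norm at most ι. Rounding toward zero does not increase Frobenius norms, so $\|A_0\|_F^2+\|W\|_F^2\le\|A\|_F^2$ and

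$$\|W\|\le\frac{\|A\|_F}{2\sqrt\kappa}+\iota,\qquad \iota\le\frac{\varepsilon\eta}{2}.$$

The bounds on W used in Sections III–V therefore remain valid. By (21), the relative error grows by only O(ε), which a further constant rescaling of ε removes. This completes the proof of Theorem 1. ■

**Remark.** The examples of Sections VI and VII have η = 1 and ‖b‖ ≥ 1, and they satisfy (2) strictly. By (21), they can be scaled and rounded to integers of size polynomial in n, ρ and 1/ε. They can also be preceded by the n + 1 observations $(\iota e_j,0)$, 1 ≤ j ≤ n, and (0, ι), with ι sufficiently small. This makes A full rank and places b outside its column span, as is assumed in [1]. Either change affects only the constants in the lower bound.
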